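# Conditional Revision under Constraints: A Direct Proof of Minimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandler and Booth revise by a consistent conditional in two stages: they revise by its material counterpart and then repair the resulting total preorder, defined on a finite set of worlds. The repair must make the conditional accepted and must leave the ordering of the models of the material conditional intact. Their main theorem identifies a particular lexicographic revision as the unique such repair of least Kemeny distance. We prove this theorem in full by a short argument with no auxiliary lemmas and no case distinctions. One chain of two comparisons shows that every change made by their construction is made by every other permitted repair. The same argument works under a strictly weaker preservation constraint.

## 1 Introduction

Operations of belief change are often justified on the ground that they disturb an agent's commitments as little as possible. When those commitments are encoded in an ordering of worlds, the justification has two parts:

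- (A) showing that the proposed ordering meets the relevant constraints, and
- (B) showing that every other ordering that meets them is further from the starting point.

Chandler and Booth (2020, Theorem 1) supply both parts for their method of revising by a consistent conditional, in a language with finitely many atoms. Their treatment of (B) is indirect. They embed the permitted orderings in a larger class, the refinements of an auxiliary ordering, and then solve a general minimisation problem for classes of refinements.

Both steps can be omitted. We look only at the pairs of worlds whose comparison the construction actually changes. A single observation about these pairs gives the preservation half of (A) and also shows that each change is unavoidable, which is (B).

Section 2 fixes the notation. Subsections 3.1 and 3.2 set out the constraints, the theorem and the idea of the proof, and Subsection 3.3 draws two further conclusions from the same argument. Section 4 compares the proof with earlier work and records what it owes to that work. Section 5 concludes. Complete proofs are given in the appendix; they rely on no outside result.

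## 2 Revision

Let $L$ be a propositional language with finitely many atoms, $W$ its finite set of worlds, and $[\![A]\!]$ the set of models of $A\in L$, also called $A$-worlds. Each belief state $\Psi$ comes with a *total preorder* (TPO) $\preccurlyeq_\Psi$ on $W$, in which lower worlds are more plausible. For a TPO $\preccurlyeq$, we write $\prec$ for its strict part and put

$$\min(\preccurlyeq,X):=\{x\in X\mid x\preccurlyeq y\text{ for all }y\in X\}.$$

If $X$ is nonempty, so is this set, and its members lie strictly below all remaining members of $X$.

We distinguish the material conditional $A\supset B$ from the Ramsey Test conditional $A\Rightarrow B$. The latter is *accepted* in $\Psi$ when $\min(\preccurlyeq_\Psi,[\![A]\!])\subseteq[\![B]\!]$, and is *consistent* when $A\wedge B$ is.

A revision operator $\ast$ takes a state $\Psi$ and a consistent sentence $A\in L$ to a state $\Psi\ast A$. We impose no postulates on it. The only specific operation that we need is the following (Nayak, Pagnucco and Peppas 2003).

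**Definition 1.** The *lexicographic revision* of a TPO by a set $E\subseteq W$ is the TPO that places all of $E$ strictly below all of $W\setminus E$ and keeps the original comparisons within each of these two sets.

## 3 Conditional revision

Fix a state $\Psi$, an operator $\ast$ and a consistent conditional $A\Rightarrow B$. From now on, $\preccurlyeq$ abbreviates $\preccurlyeq_{\Psi\ast A\supset B}$. All that we shall use about this relation is that it is a TPO on $W$.

### 3.1 The constraints and the distance

Chandler and Booth place two constraints, of Success and of retainment, on a TPO $\preccurlyeq'$ that is to represent the outcome of revising by $A\Rightarrow B$:

> **(S)** $\min(\preccurlyeq',[\![A]\!])\subseteq[\![B]\!]$.
>
> **(Ret1)** If $x,y\in[\![A\supset B]\!]$, then $x\preccurlyeq' y$ iff $x\preccurlyeq y$.

They choose among the TPOs that satisfy both by means of the distance of Kemeny (1959).

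**Definition 2.** Let $\Delta(\preccurlyeq_1,\preccurlyeq_2)$ be the symmetric difference of $\preccurlyeq_1$ and $\preccurlyeq_2$, that is, the set of ordered pairs that belong to exactly one of them. The *Kemeny distance* is $d_K(\preccurlyeq_1,\preccurlyeq_2):=|\Delta(\preccurlyeq_1,\preccurlyeq_2)|$.

### 3.2 The closest TPO

Their construction starts from the set $D$ of worlds that lie at or below the minimal $A\wedge B$-worlds. These are exactly the worlds that lie at or below *every* $A\wedge B$-world, and it is this description that we shall use.

**Definition 3.** Let

$$D:=\{x\in W\mid x\preccurlyeq u\text{ for all }u\in[\![A\wedge B]\!]\},\qquad E:=D\cap[\![A\supset B]\!].$$

We write $\preccurlyeq^\circ$ for the lexicographic revision of $\preccurlyeq$ by $E$.

In Chandler and Booth's notation, $D$ is $D(\preccurlyeq_{\Psi\ast A\supset B},A\wedge B)$ and $\preccurlyeq^\circ$ is $\preccurlyeq_{\Psi\circledast A\Rightarrow B}$. Their result is:

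**Theorem 1** (Chandler and Booth 2020). *Let $W$ be finite and $A\wedge B$ consistent. Then $\preccurlyeq^\circ$ is the unique TPO at least $d_K$-distance from $\preccurlyeq$ among those that satisfy (S) and (Ret1).*

The idea of our proof is this. Whenever the construction changes a comparison, it places a world $x\in E$ strictly below an $A\wedge\neg B$-world $y$. Now take any rival TPO that meets the constraints, and let $u$ be one of *its* minimal $A$-worlds. Retainment keeps $x$ at or below $u$, while Success puts $u$ strictly below $y$. So the rival has made the same change.

**Example 1.** Let $A$ and $B$ be the only atoms, with $[\![A\wedge B]\!]=\{z\}$, $[\![A\wedge\neg B]\!]=\{y\}$ and $[\![\neg A]\!]=\{v,w\}$. Suppose that

$$w\prec y\prec z\prec v.$$

Then $D=\{w,y,z\}$ and $E=\{w,z\}$, so that

$$w\prec^\circ z\prec^\circ y\prec^\circ v.$$

Only the comparison of $z$ with $y$ has changed, and the distance is 2. The rival $w\prec' z\prec' v\prec' y$ also satisfies both constraints. It makes that change and one more, and lies at distance 4.

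### 3.3 Some further consequences

The proof asks less of a rival than (Ret1). It needs only that no model of $A\supset B$ be overtaken by an $A\wedge B$-world:

> **(WRet)** If $x\in[\![A\supset B]\!]$, $u\in[\![A\wedge B]\!]$ and $x\preccurlyeq u$, then $x\preccurlyeq' u$.

This is strictly weaker than (Ret1), even in the presence of (S). In Example 1, the ordering

$$w\prec' v\prec' z\prec' y \tag{1}$$

satisfies (S) and (WRet), but reverses $z$ and $v$.

**Proposition 1.** *Under the assumptions of Theorem 1, every TPO $\preccurlyeq'$ that satisfies (S) and (WRet) is such that*

$$d_K(\preccurlyeq,\preccurlyeq')=d_K(\preccurlyeq,\preccurlyeq^\circ)+d_K(\preccurlyeq^\circ,\preccurlyeq').$$

*In particular, Theorem 1 remains true with (WRet) in place of (Ret1).*

Chandler and Booth reuse the machinery of their proof to obtain their Proposition 5, on the preservation of the conditionals with a given antecedent. That result also follows from the shorter argument. In semantic form, and with the weaker constraint, it reads:

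**Proposition 2.** *Under the assumptions of Theorem 1, let $\preccurlyeq'$ be a TPO that satisfies (S) and (WRet), and let $C\in L$ be consistent. If $\min(\preccurlyeq',[\![C]\!])=\min(\preccurlyeq,[\![C]\!])$, then $\min(\preccurlyeq^\circ,[\![C]\!])=\min(\preccurlyeq,[\![C]\!])$.*

## 4 Related research

### 4.1 Chandler & Booth

The only earlier proof of Theorem 1 known to us is the original one, which consists of three lemmas.

1. The first verifies the constraints, treating the two directions of (Ret1) separately and by cases.
2. The second shows that the closest TPO to a given one, among the refinements of another, is a lexicographic combination of the two. It splits $d_K$ into 'hard' and 'soft' conflicts and analyses each kind.
3. The third shows, again by cases, that every TPO satisfying the constraints places all of $E$ strictly below all of $W\setminus E$.

Two of our ingredients come from that proof. Comparing sets of disagreements by inclusion is the method of the second lemma. Passing through an intermediate $A\wedge B$-world is the method of one case of the third.

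The simplification lies in applying the latter directly to the changed pairs. The auxiliary ordering, its class of refinements and the general result on lexicographic combinations are then not needed. Broken ties and reversals are handled together, and (Ret1) can be read off from the description of the changed pairs.

Nor do we establish the third lemma implicitly. Our argument covers the ordering (1), for which the conclusion of that lemma is false: there, $v\notin E$ lies strictly below $z\in E$.

### 4.2 Other minimality results

The inclusion between symmetric differences that we prove says that $\preccurlyeq^\circ$ lies *between* $\preccurlyeq$ and each rival, in the sense of Kemeny and Snell (1962). The passage from betweenness to additivity of distance, used in Proposition 1, is standard and is one of their axioms.

Minimal change of conditional beliefs is the guiding idea of Boutilier's (1996) natural revision. Liberatore (2023) extends natural revision to conditionals, using a non-numerical notion of minimal change to the comparisons between worlds. He does not impose (Ret1). Several orderings can then be minimal, and he selects one by a further principle of 'naivety'.

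Ando and Yokoi (2026, Observation 12) give a brief argument for a counterpart, for linear orders, of the second lemma above: once a sequence of blocks is prescribed, pairs from different blocks contribute a constant to the distance. Adapting this argument would shorten that lemma, but one would still need the third lemma to show that the blocks are prescribed.

## 5 Concluding comments

Theorem 1 holds because the constraints force each change that the construction makes. Counting enters only in the last line of the proof. The theorem therefore holds equally for any cost that strictly increases when the set of disagreements with $\preccurlyeq$ is enlarged, such as a Kemeny distance with arbitrary positive weights on pairs. The argument says nothing about distances that lack this property.

## Appendix

**Theorem 1.** *Let $W$ be finite and $A\wedge B$ consistent. Then $\preccurlyeq^\circ$ is the unique TPO at least $d_K$-distance from $\preccurlyeq$ among those that satisfy (S) and (Ret1).*

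**Proof:** Call a pair $(x,y)$ *critical* if $x\in E$, $y\notin E$ and $y\preccurlyeq x$. By Definition 1, passing from $\preccurlyeq$ to $\preccurlyeq^\circ$ puts $x$ strictly below $y$ in each critical pair and changes no other comparison. In a critical pair, $y\preccurlyeq x\in D$ gives $y\in D$, and hence

$$y\in D\setminus E\subseteq[\![A\wedge\neg B]\!]. \tag{2}$$

So no comparison within $[\![A\supset B]\!]$ changes, and $\preccurlyeq^\circ$ satisfies (Ret1). It also satisfies (S): since $E$ contains an $A$-world, namely any member of $\min(\preccurlyeq,[\![A\wedge B]\!])$, we have $\min(\preccurlyeq^\circ,[\![A]\!])\subseteq E\cap[\![A]\!]\subseteq[\![B]\!]$.

Now let $\preccurlyeq'$ be any TPO satisfying (S) and (Ret1), and pick $u\in\min(\preccurlyeq',[\![A]\!])$. By (S), $u\in[\![A\wedge B]\!]$. For every critical pair $(x,y)$,

$$x\preccurlyeq' u\prec' y.$$

The first comparison follows from (Ret1), since $x,u\in[\![A\supset B]\!]$ and $x\in D$ gives $x\preccurlyeq u$. The second holds because, by (2) and (S), $y$ is an $A$-world outside $\min(\preccurlyeq',[\![A]\!])$.

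Thus $\preccurlyeq'$ makes every change that $\preccurlyeq^\circ$ makes:

$$\Delta(\preccurlyeq,\preccurlyeq^\circ)\subseteq\Delta(\preccurlyeq,\preccurlyeq'). \tag{3}$$

A relation is determined by its symmetric difference with $\preccurlyeq$. So if $\preccurlyeq'$ differs from $\preccurlyeq^\circ$, the inclusion is proper and $d_K(\preccurlyeq,\preccurlyeq^\circ)<d_K(\preccurlyeq,\preccurlyeq')$. $\square$

**Proposition 1.** *Under the assumptions of Theorem 1, every TPO $\preccurlyeq'$ that satisfies (S) and (WRet) is such that $d_K(\preccurlyeq,\preccurlyeq')=d_K(\preccurlyeq,\preccurlyeq^\circ)+d_K(\preccurlyeq^\circ,\preccurlyeq')$. In particular, Theorem 1 remains true with (WRet) in place of (Ret1).*

**Proof:** The only application of (Ret1) to $\preccurlyeq'$ above was an instance of (WRet), so (3) still holds. The pairs in its right-hand side but not in its left-hand side are those on which $\preccurlyeq'$ departs from $\preccurlyeq$ while $\preccurlyeq^\circ$ does not. By (3), these are all the pairs on which $\preccurlyeq'$ and $\preccurlyeq^\circ$ differ. Counting gives the identity. The last claim follows because $\preccurlyeq^\circ$ satisfies (S) and (WRet), and $d_K(\preccurlyeq^\circ,\preccurlyeq')>0$ whenever the two TPOs differ. $\square$

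**Proposition 2.** *Under the assumptions of Theorem 1, let $\preccurlyeq'$ be a TPO that satisfies (S) and (WRet), and let $C\in L$ be consistent. If $\min(\preccurlyeq',[\![C]\!])=\min(\preccurlyeq,[\![C]\!])$, then $\min(\preccurlyeq^\circ,[\![C]\!])=\min(\preccurlyeq,[\![C]\!])$.*

**Proof:** Let $X$ be the common set of minima and pick $m\in X$. For each $y\in[\![C]\!]$, both $\preccurlyeq$ and $\preccurlyeq'$ contain $(m,y)$, and each contains $(y,m)$ exactly when $y\in X$. As just noted, (3) holds, so wherever these two relations agree, $\preccurlyeq^\circ$ agrees with them. Hence $m$ is $\preccurlyeq^\circ$-minimal in $[\![C]\!]$, and the $C$-worlds tied with it in $\preccurlyeq^\circ$ are exactly those in $X$. $\square$
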